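# Autoregressive Learning under Joint KL: A Tangent-Line Proof of the Oracle Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the joint Kullback–Leibler (KL) oracle inequality of Xu, Yuan and Zhan (2025) for misspecified autoregressive models. One argument covers both empirical risk minimization (ERM) and the Bayesian posterior. It uses a tangent-line bound, convexity and Markov's inequality, and needs no variance estimate, Bernstein or Freedman inequality, or regret bound. The approximation ratio is $1+\varepsilon$, and the estimation term is linear in the horizon $H$, with explicit constants. The result also shows that the quadratic lower bound stated in that paper for proper learners cannot hold under its boundedness assumption. A linear lower bound takes its place.

## 1 Introduction

This note concerns *autoregressive models* trained with log-loss. A policy $\pi=(\pi_1,\dots,\pi_H)$ produces a sequence one token at a time, with law

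$$P^\pi(u_{1:H})=\prod_{h=1}^H\pi_h(u_h\mid u_{<h}).$$

A learner sees $n$ sequences from an unknown policy $\pi^\star$ and is judged by the joint divergence $K(\pi):=\mathrm{KL}(P^{\pi^\star}\|P^\pi)$. Its model class $\Pi$ need not contain $\pi^\star$, so the goal is an oracle inequality

$$K(\hat\pi)\le \underbrace{C_{\rm apx}\min_{\pi\in\Pi}K(\pi)}_{\text{approximation}}+\underbrace{C_{\rm est}\,\frac{\log(|\Pi|/\delta)}{n}}_{\text{estimation}}.$$

In squared Hellinger distance, Rohatgi et al. (2025) showed that next-token prediction incurs an approximation ratio that grows with $H$. The main result of Xu et al. (2025) is that joint KL avoids this growth when the per-token log-ratios are at most $G$. Their Theorem 3.1 treats ERM, through a variance bound, Bernstein's inequality and a quadratic inequality for the excess risk. Their Theorem 3.3 treats a per-step posterior by a separate argument based on mixability.

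A sequel (Xu et al., 2026) states bounds that are linear in $H$, up to logarithms, for both learners. As outlined there, the proof first applies Bernstein's inequality or mixability at each prefix. It then uses a Freedman-type bound to average over prefixes, and a union bound over steps.

General density estimation theory offers another route, with three ingredients:

1. Zhang's (2006) exponential inequality, obtained by convex duality, controls a Rényi divergence of order below one.
2. A comparison inequality converts that divergence to KL (Sason and Verdú, 2016; Grünwald and Mehta, 2020).
3. A further bound controls the empirical loss of the best model, for instance through a Rényi divergence of order above one (see Schlaginhaufen and Kamgarpour, 2026, Lemma F.6).

These routes suggest the following question.

*Can one elementary inequality supply all the control that is needed, for both learners at once?*

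### 1.1 Contributions

Results 3.1–3.3 are numbered to match their counterparts in Xu et al. (2025).

- **A short proof of the oracle inequality.** We bound the expected weight that the learner gives to each candidate, and then sum over candidates. This proves the ERM theorem in full, with $1+HG$ in place of $1+H^2G^2$. (See Theorem 3.1.)
- **A linear rate for proper learning.** This bound contradicts the stated $\Omega(H^2)$ lower bound. We prove a linear one, which matches it for $G\ge1$. (See Proposition 3.2.)
- **The lifted posterior from the same argument.** One more use of convexity gives the per-step theorem with no hidden logarithms. Our bound has $1+G$ where the original has $G$. This matters only as $G\to0$, where the original statement fails. (See Theorem 3.3 and Proposition 3.4.)

The contribution is the proof. Rates linear in $H$ already appear in Xu et al. (2026), and the tools used here are classical. Fractional moments of likelihood ratios go back to Chernoff (1952). Barron and Cover (1991) used them for model selection, Walker (2004) for posterior mass, and Kleijn and van der Vaart (2006) and Ramamoorthi et al. (2015) for misspecified posteriors. Lemma A.1 is an instance of the second-derivative comparison of divergences due to Dragomir (2003) and Taneja (2004).

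Complete proofs are in the appendix, and none of them relies on a cited result.

## 2 Problem setting

The data are i.i.d. sequences $S_i=(u^i_1,\dots,u^i_H)\sim P^{\pi^\star}$, for $i=1,\dots,n$. We write the argument for a countable alphabet. It is identical for densities.

**Assumption 1** (One-sided bound on the log-ratio)**.** For every $\pi\in\Pi$, step $h$, prefix $s$ and token $u$,

$$\pi_h(u\mid s)\ge e^{-G}\,\pi_h^\star(u\mid s).$$

This is Assumption 1 of Xu et al. (2025). We need no bound in the opposite direction, and $\pi^\star$ may or may not lie in $\Pi$.

Except in Appendix B, the class $\Pi$ is finite. Its steps may be coupled in any way. Put $\Pi_h=\{\pi_h:\pi\in\Pi\}$, and let $\widetilde\Pi=\Pi_1\times\dots\times\Pi_H\supseteq\Pi$ be the *lifted class*. Throughout,

$$C_\varepsilon:=\frac{8(1+\varepsilon)}{\varepsilon}.$$

## 3 Main Results

### 3.1 Joint-KL Guarantees: Constant Approximation and Linear Estimation

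ERM returns any $\hat\pi\in\Pi$ that maximizes $\prod_iP^\pi(S_i)$. The *joint posterior predictor* returns the mixture of the laws $P^\pi$ with weights proportional to $\prod_iP^\pi(S_i)$.

**Theorem 3.1** (ERM and the joint posterior)**.** *Let Assumption 1 hold, and let $\varepsilon>0$ and $\delta\in(0,1)$. For either learner, with probability at least $1-\delta$,*

$$K(\hat\pi)\le(1+\varepsilon)\min_{\pi\in\Pi}K(\pi)+C_\varepsilon\,\frac{(1+HG)\log(|\Pi|/\delta)}{n}.\tag{1}$$

*The same bound holds for $\mathbb E K(\hat\pi)$, with $\log|\Pi|$ in place of $\log(|\Pi|/\delta)$.*

Since $1+HG\le\frac32(1+H^2G^2)$, this contains Theorem 3.1 of Xu et al. (2025) for all values of the parameters.

The proof starts from a property that the two learners share. The weight given to a candidate never exceeds its likelihood ratio against the best model in the class. A weight is also at most one, so it is bounded by any small positive power of that ratio. A tangent-line inequality then bounds the mean of this power in terms of the two KL risks.

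Theorem 3.1 also limits the possible lower bounds. When $\pi^\star\in\Pi$, taking $\varepsilon=1$ shows that ERM satisfies

$$\mathbb EK(\hat\pi)\le\frac{16(1+HG)\log|\Pi|}{n}.$$

Theorem 3.2 of Xu et al. (2025) asserts a lower bound of $cH^2G^2\log|\Pi|/n$ for every proper learner. With $G$ the constant of Assumption 1, that assertion is therefore false once $HG$ is large. Indeed, the last inequality in their display (14) requires $HG<4$. The following holds instead.

**Proposition 3.2** (Linear lower bound for proper learning)**.** *Let $H\ge1$, $G>0$ and $n\ge d\ge1$. There is a class $\Pi$ of size $2^d$, satisfying Assumption 1 for every $\pi^\star\in\Pi$, on which every learner with values in $\Pi$ has*

$$\max_{\pi^\star\in\Pi}\mathbb EK(\hat\pi)\ge\frac{HG\tanh(G/2)\,\log_2|\Pi|}{8n}.$$

Xu et al. (2026) state a lower bound of this order for $G\le1$, using Fano's method. The proof here is the unseen-point argument of Ehrenfeucht et al. (1989).

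### 3.2 Improper Learning in the Lifted Policy Space

The *per-step posterior predictor* with uniform prior is

$$\hat\pi_h=\sum_{\pi_h\in\Pi_h}q_h(\pi_h)\,\pi_h,\qquad q_h(\pi_h)\propto\prod_{i=1}^n\pi_h(u^i_h\mid u^i_{<h}).$$

*Per-step ERM* instead takes $\hat\pi_h$ to be a maximizer of this product.

**Theorem 3.3** (Per-step learners)**.** *Let Assumption 1 hold, let $\varepsilon>0$ and $\delta\in(0,1)$, and put $N=\max_h|\Pi_h|$. For either per-step learner, with probability at least $1-\delta$,*

$$K(\hat\pi)\le(1+\varepsilon)\min_{\pi\in\widetilde\Pi}K(\pi)+C_\varepsilon\,\frac{H(1+G)\log(N/\delta)}{n}.\tag{2}$$

We have $N\le|\Pi|$ and $\Pi\subseteq\widetilde\Pi$. Taking $\varepsilon=1$ therefore gives Theorem 3.3 of Xu et al. (2025), which is stated up to absolute constants, whenever $G$ is at least a fixed positive constant. Their statement has $HG$ in place of $H(1+G)$. The next example shows that the extra term cannot be dropped.

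**Proposition 3.4** (Small $G$)**.** *For all $H\ge1$ and $n\ge2$, there is an instance with $|\Pi|=2$, $G=1/n$ and $\min_\Pi K=H/n^2$ on which the per-step posterior has $K(\hat\pi)\ge H/(8n)$ almost surely.*

On this instance, a bound with the factor $HG$ would be $\tilde O(H/n^2)$. Taking $H=n$ also rules out the factor $1+HG$ for this learner, even up to logarithms.

**Discussion.** The proof is short for three reasons. First, a single tangent-line inequality holds for positive and negative powers, so it controls both the candidate and the best model. Second, bounding the weights directly removes the need for uniform concentration, duality or mixability. Third, exponential moments can be averaged over dependent steps, so no martingale argument or union bound over $h$ is needed.

Appendix B derives the covering-number versions of both theorems. The separate extension of Xu et al. (2025) to switching policies is not treated here.

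## A Proofs of Main Results

### A.1 Proofs from subsection 3.1

**Lemma A.1** (Tangent line)**.** *Let $B\ge0$, and let $T\ge e^{-B}$ be a random variable with $\mathbb ET\le1$. For every $s\in[-1,1]$,*

$$\mathbb ET^s\le1-c_s\,\mathbb E[-\log T],\qquad\text{where } c_s:=s(1-s)e^{-sB}.$$

*Proof.* Let $g(t)=t^s-c_s\log t$. The map $t\mapsto st^s$ is nondecreasing for either sign of $s$, so

$$t^2g''(t)=(1-s)\,(se^{-sB}-st^s)\le0\qquad\text{for }t\ge e^{-B}.$$

Thus $g$ lies below its tangent at $1$, which gives $g(T)\le1+g'(1)(T-1)$. The slope $g'(1)=s\,[1-(1-s)e^{-sB}]$ is nonnegative, because its two factors have the same sign. Hence $\mathbb Eg(T)\le1$, which is the claim. All terms are integrable, since $T\ge e^{-B}$ and $\mathbb ET\le1$. □

We apply the lemma to the estimation of one conditional law, which will be either the law of the whole sequence or that of one token. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., and let $p^\star(y\mid x)$ be the law of $Y$ given $X$. Let $\mathcal F$ be a finite family of conditional laws satisfying $p\ge e^{-B}p^\star$. Define

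$$T_p=\frac{p(Y\mid X)}{p^\star(Y\mid X)},\qquad R(p)=\mathbb E_{X,Y}[-\log T_p],\qquad L(p)=\prod_{i=1}^np(Y_i\mid X_i).$$

Each $T_p$ satisfies the hypotheses of Lemma A.1. Also $R(p)\ge0$, and $L(p)>0$ almost surely. Fix a minimizer $\bar p$ of $R$ over $\mathcal F$, and put

$$\Delta(p)=R(p)-(1+\varepsilon)R(\bar p).$$

**Lemma A.2** (Exponential moment)**.** *Let $\hat p=\sum_{p\in\mathcal F}q(p)\,p$, where $q$ is either a point mass at a maximizer of $L$ or the posterior $q\propto L$. There is an $\eta\ge1/(C_\varepsilon(1+B))$, depending only on $\varepsilon$ and $B$, such that*

$$\mathbb E\,e^{n\eta\Delta(\hat p)}\le|\mathcal F|.$$

*Proof.* *Step 1: constants.* Set

$$\lambda=\frac{\varepsilon}{2(1+\varepsilon)(1+B)},\qquad a=(1-\lambda)e^{-\lambda B},\qquad\eta=\frac{\lambda a}2.$$

Then $a\ge1-\lambda(1+B)=1-\frac{\varepsilon}{2(1+\varepsilon)}$, so $a\ge\frac12$ and $a^2\ge\frac1{1+\varepsilon}$. It follows that $\eta\ge\lambda/4=1/(C_\varepsilon(1+B))$, and that

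$$c_\lambda=2\eta,\qquad -c_{-\lambda}=\frac{\lambda(1-\lambda^2)}{a}\le2\eta(1+\varepsilon).$$

*Step 2: one sample.* By the AM–GM inequality and Lemma A.1 with $s=\pm\lambda$,

$$\mathbb E\big[(T_p/T_{\bar p})^{\lambda/2}\big]\le\tfrac12\mathbb ET_p^{\lambda}+\tfrac12\mathbb ET_{\bar p}^{-\lambda}\le1-\eta\Delta(p)\le e^{-\eta\Delta(p)}.\tag{3}$$

*Step 3: the weights.* Both choices of $q$ satisfy $q(p)\le L(p)/L(\bar p)$. Since also $q(p)\le1$, independence and (3) give

$$\mathbb E\,q(p)\le\mathbb E\big[q(p)^{\lambda/2}\big]\le\mathbb E\big[(L(p)/L(\bar p))^{\lambda/2}\big]\le e^{-n\eta\Delta(p)}.\tag{4}$$

The map $p\mapsto e^{n\eta\Delta(p)}$ is convex because $-\log$ is convex. Therefore

$$\mathbb E\,e^{n\eta\Delta(\hat p)}\le\sum_{p\in\mathcal F}\mathbb E[q(p)]\,e^{n\eta\Delta(p)}\le|\mathcal F|.\qquad\square$$

*Proof of Theorem 3.1.* Apply Lemma A.2 with $X$ constant, $Y$ the whole sequence and $\mathcal F=(P^\pi)_{\pi\in\Pi}$. Multiplying Assumption 1 over the steps allows $B=HG$, and $R(P^\pi)=K(\pi)$. By Markov's inequality, $\Delta(\hat p)\le\log(|\Pi|/\delta)/(n\eta)$ with probability at least $1-\delta$, which gives (1). By Jensen's inequality, $\mathbb E\Delta(\hat p)\le\log|\Pi|/(n\eta)$. □

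We now turn to the lower bound.

*Proof of Proposition 3.2.* Index the policies by $v\in\{\pm1\}^d$, and set $v_0=0$. Every policy first draws $x\in\{0,\dots,d\}$, giving each nonzero value probability $1/(2n)$. Policy $v$ then draws independent signs $\sigma_1,\dots,\sigma_H$ with probabilities proportional to $e^{G\sigma_hv_x/2}$. The tokens are $u_1=(x,\sigma_1)$ and $u_h=\sigma_h$ for $h\ge2$.

The one-step ratios between policies are at most $e^G$. For $x\ne0$, the product $\sigma_hv_x$ has mean $\tanh(G/2)$ under $v$. Hence

$$\mathrm{KL}(P^v\|P^w)=\frac{HG\tanh(G/2)}{2n}\,\#\{j:v_j\ne w_j\}.$$

Draw $v$ uniformly. Each $j\ge1$ is absent from the sample with probability $(1-\frac1{2n})^n\ge\frac12$. Conditionally on this event, $v_j$ is uniform and independent of the sample. The learner therefore gets at least $d/4$ coordinates wrong on average, which proves the claim. □

### A.2 Proofs from subsection 3.2

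*Proof of Theorem 3.3.* For each $h$, apply Lemma A.2 with $X=u_{<h}$, $Y=u_h$, $\mathcal F=\Pi_h$ and $B=G$. Write $R_h$ and $\Delta_h$ for the resulting functions. The constant $\eta$ is the same at every step.

Taking logarithms in the product formula for $P^\pi$ gives $K(\pi)=\sum_hR_h(\pi_h)$. Hence

$$Z:=K(\hat\pi)-(1+\varepsilon)\min_{\pi\in\widetilde\Pi}K(\pi)=\sum_{h=1}^H\Delta_h(\hat\pi_h).$$

Whatever the dependence between the steps, convexity of the exponential gives

$$\mathbb E\,e^{n\eta Z/H}\le\frac1H\sum_{h=1}^H\mathbb E\,e^{n\eta\Delta_h(\hat\pi_h)}\le N.$$

By Markov's inequality, $Z\le H\log(N/\delta)/(n\eta)$ with probability at least $1-\delta$. This gives (2). □

*Proof of Proposition 3.4.* Use the alphabet $\{0,1\}$, and let $\pi^\star$ always emit $0$. At every step and prefix, the two candidates emit $0$ with probabilities $e^{-1/n^2}$ and $e^{-1/n}$ respectively. Then Assumption 1 holds with $G=1/n$, and $\min_\Pi K=H/n^2$.

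The data consist only of zeros. At every step, the second candidate therefore has posterior weight at least $e^{-1}/(1+e^{-1})>\frac14$. So $\hat\pi_h(1)\ge\frac14(1-e^{-1/n})\ge\frac1{8n}$, and

$$K(\hat\pi)=-\sum_{h=1}^H\log\big(1-\hat\pi_h(1)\big)\ge\frac H{8n}.\qquad\square$$

## B Extension to Infinite Policy Classes

Call two conditional laws *$r$-close* if $e^{-r}p\le p'\le e^rp$, and call two policies $r$-close if this holds at every step. An *$r$-cover* of a class is a subset that contains an $r$-close representative of each member. Definition A.1 of Xu et al. (2025) records only one of these two inequalities. Their proofs use both, as in their display (5), and we adopt that two-sided notion.

**Corollary B.1.** *Let Assumption 1 hold, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Each of the following bounds holds with probability at least $1-\delta$.*

*(i) If $\Pi$ has an $r$-cover of size $N$, then any ERM over $\Pi$ satisfies*

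$$K(\hat\pi)\le(1+\varepsilon)\inf_\Pi K+5Hr+C_\varepsilon\frac{(1+HG)\log(N/\delta)}n.$$

*(ii) If each $\Pi_h$ has an $r$-cover of size at most $N$, then the per-step posterior on these covers satisfies*

$$K(\hat\pi)\le(1+\varepsilon)\inf_\Pi K+2Hr+C_\varepsilon\frac{H(1+G)\log(N/\delta)}n.$$

These are the counterparts of Theorems A.1 and A.2 of Xu et al. (2025). For $\varepsilon>1$, use the case $\varepsilon=1$ together with $C_1\le2C_\varepsilon$.

*Proof.* The risks of two $r$-close policies differ by at most $Hr$. Passing to the covers therefore raises the approximation term by at most $(1+\varepsilon)Hr\le2Hr$. Part (ii) now follows from Theorem 3.3, applied to the product of the covers.

For (i), let $\mathcal F$ be the family of joint laws of the cover, take $B=HG$, and let $q$ be the point mass at the representative $\pi'$ of $\hat\pi$. Since

$$L(P^{\pi'})\ge e^{-nHr}L(P^{\hat\pi})\ge e^{-nHr}L(\bar p),$$

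we have $q(p)\le e^{nHr}L(p)/L(\bar p)$ for every $p\in\mathcal F$. Thus (4), and with it the conclusion of Lemma A.2, holds with an extra factor $e^{nHr\lambda/2}\le e^{2n\eta Hr}$. After Markov's inequality, this factor adds $2Hr$ to the bound on $K(\pi')$. Finally, $K(\hat\pi)\le K(\pi')+Hr$. The three corrections total $5Hr$. □
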